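# An Arrow Theorem for Multi-Class Large Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-class support vector machines rank the categories by scores which are trained jointly. One-against-one networks train each comparison on the two categories concerned, but their comparisons can form cycles. We determine the statistical cost of requiring both pairwise training and transitivity, for arbitrary learning algorithms. Suppose that $Q\ge3$ categories lie, without noise, in convex subsets of an infinite dimensional Hilbert space, of radius at most $\sqrt\rho$ ($\rho\ge1$) and at mutual distance at least 1. The minimax risk of transitive pairwise machines with $m$ examples is then $\min\{1,Q(Q/m)^{1/\lfloor\rho\rfloor}\}$, up to a logarithm of $m$ and factors depending only on $\rho$. Dropping either requirement restores a rate $\ln m/m$. This fast rate survives if the pairs trained separately form a forest, whereas one cycle of such pairs destroys it when $\rho$ is large enough. Even if comparisons may abstain and only cycles of length three are forbidden, a pairwise machine cannot beat the rate $m^{-1/L}$, with $L$ of order $\ln\rho$.

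**Key-words:** Multi-class support vector machines, decomposition schemes, independence of irrelevant alternatives, minimax risk

## 1 Introduction

Since the first multi-class support vector machines (M-SVMs) were proposed [18, 17, 4], it has been debated whether the categories really need to be trained together [15, 5]. The unifying theory of Guermeur [10] brings two architectures side by side. The first is shared by the M-SVMs and computes one score per category. The second is a network with one unit per pair of categories, each unit being allowed to abstain, followed by a logical AND. Guermeur bounds the capacity of the first by embedding it in the second and treating the units one at a time. This suggests asking whether training can be divided in the same way. Can each unit be learned from its own two categories, while the units together still describe a ranking? Categories could then be added or removed without disturbing the order of the others. The requirement is the analogue of Arrow's independence of irrelevant alternatives [1], and it is vacuous for two categories.

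We show that it can be met, and we compute its price. The squared ratio of radius to margin, which is a multiplicative factor in the usual bounds, becomes the exponent of the sample complexity. No restriction is put on the kernel, the loss or the computing time. Section 2 states the results. Section 3 proves the lower bounds. Section 4 proves the upper bounds and derives consequences for algorithms that return a single category. Section 5 discusses earlier work.

## 2 Minimax Risk of Pairwise Discriminant Models

Let $E$ be a separable Hilbert space of infinite dimension, playing the role of the feature space. Let $[Q]=\{1,\dots,Q\}$ be the set of categories. Throughout, $Q\ge3$, $m\ge2$, $\rho\ge1$ and $T=\lfloor\rho\rfloor$.

**Definition 1 (Separated problems)** *A distribution $P$ on $E\times[Q]$ belongs to $\mathcal P(\rho)$ if there are closed convex sets $D_1,\dots,D_Q$, each contained in a ball of radius $\sqrt\rho$ and at mutual distance at least 1, such that $x\in D_y$ almost surely.*

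*It belongs to $\mathcal P_0(\rho)$ if, in addition, the categories are equiprobable and there are vectors $w_k$ of norm at most 2 such that, almost surely, $\|x\|^2\le\rho+1$ and $\langle w_y-w_l,x\rangle\ge1$ for all $l\ne y$.*

A training set is a tuple $S=(S_1,\dots,S_Q)$, where $S_k$ is the finite, possibly empty, sequence of the examples of category $k$.

**Definition 2 (Machine)** *A machine $M$ is a measurable map which associates with a training set $S$, a point $x$ and an independent random seed $\omega$ an asymmetric relation $\succ$ on $[Q]$. It classifies $(x,y)$ correctly if $y\succ l$ for all $l\ne y$. It is* transitive *if $\succ$ is always transitive, and* acyclic *if $\succ$ never contains a cycle.*

Two categories may be left uncompared, as in the network of [10]. Any algorithm producing scores $h_k$ gives a transitive machine, with $k\succ l$ when $h_k(x)>h_l(x)$. It remains transitive if ties are broken by a fixed or random order of the categories.

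**Definition 3 (Worst-case risk)** *$R_m(M)$ is the supremum over $P\in\mathcal P(\rho)$ of the probability that $M$, trained on $m$ independent examples from $P$, misclassifies a new example from $P$. The supremum over $\mathcal P_0(\rho)$ is denoted $R^0_m(M)$, so that $R_m^0(M)\le R_m(M)$.*

**Definition 4 (Pairwise machine)** *A pair $\{k,l\}$ is* decoupled *if the restriction of $\succ$ to it depends only on $(S_k,S_l,x,\omega)$. A machine is* pairwise *if all pairs are decoupled.*

The rule comparing $k$ and $l$ sees the examples of both categories and may differ from one pair to another. Machines may be tuned to $m$, $Q$ and $\rho$. Our main result is the following.

**Theorem 1** *(a) Every transitive pairwise machine satisfies*
$$R^0_m(M)\ \ge\ \frac1{288\,T}\,\min\Big\{1,\ Q\Big(\frac Qm\Big)^{1/T}\Big\}.$$
*(b) Let $s=\lceil36\rho^2(T+1)^2/(T+1-\rho)^2\rceil$. There is a deterministic pairwise machine, given by scores, such that*
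$$R_m(M)\ \le\ 104\,T\,Q\Big(\frac{sQ\ln m}m\Big)^{1/T}.$$

For fixed $\rho$ and small $\epsilon$, the number of examples needed to reach risk $\epsilon$ is thus $Q(Q/\epsilon)^{T}$, up to a constant and a logarithm. By comparison, the hard margin M-SVM has $R^0_m\le8Q(\rho+1)/(m+1)$ (Section 4.5).

The next theorem says which sets of pairs can be decoupled without losing the fast rate.

**Theorem 2** *Let $G$ be a graph on $[Q]$, and consider the transitive machines for which every edge of $G$ is decoupled.*

*(a) If $G$ is a forest, one of them satisfies $R_m(M)\le CQ^2\rho^2\ln m/m$, where $C$ is a universal constant.*

*(b) If $G$ contains a cycle of length $n\le T+2$, all of them satisfy*
$$R^0_m(M)\ \ge\ \frac{m^{-1/(T-n+3)}}{64\,TQ^2}.$$

The last theorem does not assume transitivity.

**Theorem 3** *Let $g\le Q$ and $L\ge1$ be integers such that either*

1. *$g=L+1$ and $L\le\rho$, or*
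2. *$g\ge3$ and $4g^2\cos(\pi/g)^{-2L}\le\rho$.*

*Every pairwise machine whose output never contains a cycle of length $g$ satisfies*
$$R^0_m(M)\ \ge\ \frac1{36g}\,\min\Big\{1,\ Q\Big(\frac Q{2gm}\Big)^{1/L}\Big\}.\tag{1}$$

By the first case, acyclic pairwise machines have the minimax risk of Theorem 1 as soon as $Q>\rho$. The second case applies whenever $g\ge3$ and $1\le L\le\frac{g^2}{20}\ln\frac{\rho}{4g^2}$, since $-\ln\cos u\le u^2$ on $[0,\pi/3]$. It gives $L$ of order $\rho$ with only of order $\sqrt\rho$ categories. For $g=3$, its condition reads $36\cdot4^L\le\rho$.

## 3 Condorcet Cycles and Lower Bounds

We construct one test point and $g$ samples arranged in a cycle. Any two consecutive samples, together with the point, look as if they came from a separated problem in which the point belongs to the first of the two. An accurate pairwise machine must therefore prefer each sample to the next.

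### 3.1 Definitions

**Definition 5 (Chain)** *Let $g\ge2$ and $L\ge1$. A $(g,L)$-chain consists of vectors $b_0,\dots,b_L,\xi$ of a Euclidean space such that*

- *(C1) $\|b_0\|=1$, and $\langle b_{t+1},b_t\rangle=\langle\xi,b_t\rangle=\|b_t\|^2$ for $0\le t<L$;*
- *(C2) $\langle b_t,b_{t'}\rangle=0$ if $|t-t'|\ge g-1$ and $\{t,t'\}\ne\{0,L\}$;*
- *(C3) $g\|\xi\|^2=\sum_{t=0}^L\|b_t\|^2\le\rho+1$.*

Fix a chain and an integer $K\ge2$. An *address* is a word $\zeta\in[K]^L$. Its prefix of length $t$ is written $\zeta_{\le t}$. The word made of $a$ ones is written $1^a$, and juxtaposition denotes concatenation.

**Definition 6 (Tree problem)** *Let $A,B\subset[Q]$ be disjoint, and let $\iota:B\to[K]$ be injective. Take an orthonormal family made of vectors $\bar f_k$, $k\in[Q]$, and $f_z$, where $z$ ranges over the nonempty words of length at most $L+1$. For $k\in A$ and $l\in B$, set*
$$u_k(\zeta)=b_0\otimes\bar f_k+\sum_{t=1}^Lb_t\otimes f_{\zeta_{\le t}},\qquad v_l(\zeta)=\sum_{t=0}^Lb_t\otimes f_{\iota(l)\zeta_{\le t}}.$$
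*In the tree problem, the category $y$ and the address $\zeta$ are independent and uniform. The point is $u_y(\zeta)$ if $y\in A$, $v_y(\zeta)$ if $y\in B$, and $b_0\otimes\bar f_y$ otherwise.*

**Definition 7 (Cyclic configuration)** *Write each word uniquely as $1^aw$, where $w$ does not begin with 1 and may be empty. For a* phase *$i\in\mathbb Z/g\mathbb Z$, let $\lambda_i(1^aw)=(i+a,w)$. Given orthonormal vectors $e_{(j,w)}$, with $j\in\mathbb Z/g\mathbb Z$, set*
$$x_i(\zeta)=\sum_{t=0}^Lb_t\otimes e_{\lambda_i(\zeta_{\le t})},\qquad x^*=\sum_{j\in\mathbb Z/g\mathbb Z}\xi\otimes e_{(j,\emptyset)}.$$

We place both constructions in one finite dimensional subspace of $E$, and denote by $U$ a uniformly distributed orthogonal transformation of this subspace. Two tuples of its vectors with the same Gram matrix have identically distributed images under $U$. This is why the argument applies to all machines, and not only to those that work through dot products.

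**Definition 8 (Cyclic experiment)** *Let $(m_1,\dots,m_Q)$ be the counts of $m$ independent uniform draws from $[Q]$. For each category $k$ and phase $i$, let $S_{k,i}$ consist of $m_k$ points $Ux_i(\zeta)$ with independent uniform addresses. This sample is* regular *if none of its addresses is $1^L$.*

*For a decoupled pair $\{k,l\}$, write $(k,i)\succ(l,j)$ if the machine prefers $k$ to $l$ at $Ux^*$ when $S_k=S_{k,i}$ and $S_l=S_{l,j}$. The same $U$ and the same seed are used throughout.*

Each sample fails to be regular with probability at most
$$\beta=\frac m{QK^L}.$$

### 3.2 Lemmas

**Lemma 1** *A $(g,L)$-chain exists under either of conditions 1 and 2 of Theorem 3, whatever the value of $Q$.*

**Proof** Under condition 1, take all the $b_t$ and $\xi$ equal to the same unit vector. Then (C2) is vacuous, and (C1) and (C3) are immediate.

Under condition 2, let $\theta=1/\cos(\pi/g)$ and $\phi_j=\sqrt{2/g}\,\sin(\pi j/g)$ for $0\le j\le g$. We have $\sum_j\phi_j^2=1$. The identity $\phi_{j-1}+\phi_{j+1}=2\phi_j/\theta$ gives $\sum_j\phi_j\phi_{j+1}=1/\theta$. With $(\varepsilon_j)$ orthonormal, set
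$$b_t=\theta^t\sum_{j=1}^{g-1}\phi_j\,\varepsilon_{t+j},\qquad\xi=\frac1\sigma\sum_{j=1}^{L+g-2}\theta^j\varepsilon_j,\qquad\sigma=\sum_{j=1}^{g-1}\phi_j\theta^j.$$
The three quantities in (C1) all equal $\theta^{2t}$. Condition (C2) holds because the supports are disjoint.

It remains to bound the norms. Since $1-\theta^{-2}=\sin^2(\pi/g)\ge4/g^2$, we have $\sum_{j\le J}\theta^{2j}\le g^2\theta^{2J}/4$ for every $J$. In particular, $\sum_t\|b_t\|^2\le\rho$. Pairing $j$ with $g-j$, and using $\phi_j\le\sqrt{2/g}$, gives
$$\sigma\ge\theta^{g/2}\sum_j\phi_j\ge\theta^{g/2}\sqrt{g/2}.$$
The concavity of $\ln\cos$ on $[0,\pi/3]$ gives $\theta^g\le8$. Hence
$$g\|\xi\|^2\le\tfrac12g^2\theta^{2L+g-4}\le4g^2\theta^{2L}\le\rho.$$
To obtain the equality in (C3), add to $\xi$ or to $b_L$ a suitable multiple of a new orthogonal vector. This affects neither (C1) nor (C2). ∎

**Lemma 2** *Every tree problem belongs to $\mathcal P_0(\rho)$, and so does its image under $U$.*

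**Proof** In each category, the term containing $b_0$ is constant, and the sum of the other terms has squared norm at most $\rho$. All points have squared norm at most $\rho+1$.

For $k\notin B$, the dot product with the unit vector $b_0\otimes\bar f_k$ equals 1 on category $k$ and 0 on all the others. For $l\in B$, the dot product with $b_0\otimes f_{\iota(l)}$ equals 1 on category $l$, equals 0 on the other categories of $B$, and is at most 1 elsewhere. The convex hulls of the categories are therefore at mutual distance at least 1. The last condition of Definition 1 holds with $w_k=2b_0\otimes\bar f_k$ for $k\notin B$ and $w_l=b_0\otimes f_{\iota(l)}$ for $l\in B$. ∎

**Lemma 3** *Let $k\in A$ and $l\in B$, with $\iota(l)=1$. For every phase $i$, the correspondence*
$$u_k(1^L)\mapsto x^*,\qquad u_k(\zeta)\mapsto x_i(\zeta),\qquad v_l(\zeta)\mapsto x_{i+1}(\zeta)\qquad(\zeta\ne1^L)$$
*preserves dot products.*

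**Proof** Write $f_\emptyset=\bar f_k$. Since $\lambda_{i+1}(z)=\lambda_i(1z)$, the vectors $x_i(\zeta)$ and $x_{i+1}(\zeta)$ are obtained from $u_k(\zeta)$ and $v_l(\zeta)$ by replacing each term $b_t\otimes f_z$ with $b_t\otimes e_{\lambda_i(z)}$. In every such term, $z$ has length $t$ or $t+1$.

This substitution can change the dot product of two terms $(t,z)$ and $(t',z')$ only if $z\ne z'$ and $\lambda_i(z)=\lambda_i(z')$. The lengths of $z$ and $z'$ then differ by a nonzero multiple of $g$, so $|t-t'|\ge g-1$. By (C2), the two terms remain orthogonal unless, say, $t=0$ and $t'=L$. In that case $z$ contains no letter other than 1, so the same is true of $z'$. The second term would then come from the address $1^L$, which is excluded.

We turn to the test point. For $\zeta\ne1^L$, let $a<L$ be the number of leading ones of $\zeta$. By (C1), the four dot products
$$\langle x^*,x_i(\zeta)\rangle,\quad\langle x^*,x_{i+1}(\zeta)\rangle,\quad\langle u_k(1^L),u_k(\zeta)\rangle,\quad\langle u_k(1^L),v_l(\zeta)\rangle$$
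all equal $\sum_{t\le a}\|b_t\|^2$. Finally, $\|x^*\|=\|u_k(1^L)\|$ by (C3). ∎

For a decoupled pair, let $p_{kl}$ be the probability that $S_{k,i}$ and $S_{l,i+1}$ are both regular and that $(k,i)\succ(l,i+1)$ fails. By Lemma 3, it does not depend on $i$.

**Lemma 4** *Let $A$ and $B$ be disjoint, with $|B|\le K$. If all the pairs of $A\times B$ are decoupled, then*
$$\sum_{(k,l)\in A\times B}p_{kl}\ \le\ QK\,R^0_m(M).$$

**Proof** Run the machine on the image of the tree problem under $U$. By Lemma 2, it errs with probability at most $R_m^0(M)$. Let $\mathcal E_{kl}$ be the event that the test example has category $k$ and an address beginning with $\iota(l)$. These events are disjoint, and each has probability $1/(QK)$. On $\mathcal E_{kl}$, a failure of $k\succ l$ is an error. It thus suffices to show that this failure has conditional probability at least $p_{kl}$.

Condition further on the test address. Some automorphism of the tree of words maps it to $1^L$. Automorphisms preserve the lengths of common prefixes, which determine the dot products, and the training addresses remain uniform. The law of the Gram matrix of $(x,S_k,S_l)$ is therefore the same as if $\iota(l)=1$ and the test address were $1^L$.

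Now use the same counts and addresses for $(S_k,S_l)$ as for $(S_{k,i},S_{l,i+1})$. If no address is $1^L$, Lemma 3 shows that $(x,S_k,S_l)$ and $(Ux^*,S_{k,i},S_{l,i+1})$ have the same Gram matrix. Given the counts and addresses, they then have the same law. Since the pair is decoupled, the claim follows. ∎

### 3.3 Application to the minimax risk

**Proof of Theorem 3** Use the chain of Lemma 1, with $K=\max\{Q,\lceil(2gm/Q)^{1/L}\rceil\}$, so that $g\beta\le1/2$. Let $\bar p$ be the mean of $p_{kl}$ over the ordered pairs of distinct categories. Averaging Lemma 4 over all disjoint $A$ and $B$ of size $\lfloor Q/2\rfloor\ge Q/3$ gives
$$\bar p\le\frac{9K}Q\,R^0_m(M).$$
Choose distinct categories $k_0,\dots,k_{g-1}$ uniformly at random. The $g$ relations
$$(k_i,i)\succ(k_{i+1},i+1),\qquad i\in\mathbb Z/g\mathbb Z,\tag{2}$$
cannot all hold. Otherwise, the machine would output a cycle of length $g$ on the training set with $S_{k_i}=S_{k_i,i}$. The union bound gives $1\le g\beta+g\bar p$. Hence $\bar p\ge1/(2g)$, and
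$$R^0_m(M)\ge\frac Q{18gK}.$$
Since either $K=Q$ or $K\le2(2gm/Q)^{1/L}$, inequality (1) follows. ∎

**Proof of Theorem 1(a)** Take $L=T$ and $g=T+1$, which may exceed $Q$. The preceding proof used only two properties of $(k_i)$: each pair $(k_i,k_{i+1})$ is a uniform pair of distinct categories, and the relations (2) cannot all hold. With transitivity, three categories suffice for both.

Choose distinct $a,b,c$ uniformly at random. Let $k_0=a$, and let $k_1,\dots,k_{g-1}$ alternate between $b$ and $c$. Suppose that (2) holds. We claim that $(a,0)\succ(k_i,i)$ for $1\le i\le g-1$. This is true for $i=1$. If it is true for some $i<g-1$, train the machine on the three samples $S_{a,0}$, $S_{k_i,i}$ and $S_{k_{i+1},i+1}$. Decoupling gives $a\succ k_i\succ k_{i+1}$, transitivity gives $a\succ k_{i+1}$, and this is the claim for $i+1$.

The case $i=g-1$ contradicts the last relation in (2), so (1) holds. We conclude with $g\le2T$ and $(2g)^{1/T}\le4$. ∎

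**Proof of Theorem 2(b)** Let $(c_a)_{a\in\mathbb Z/n\mathbb Z}$ be the cycle of $G$. Among the $n-2$ integers from $T-n+4$ to $T+1$, choose $g\equiv1\pmod{n-2}$. Then $g\ge2$. Use the chain of condition 1, with $L=g-1$ and
$$K=\lceil(2gm)^{1/L}\rceil\le8m^{1/(T-n+3)}.$$
For an integer $d$, let $\Pi(d)$ be the statement that $(c_a,i)\succ(c_{a\pm1},i+d)$ for all $a$, all $i$ and both signs. Suppose that $\Pi(1)$ and $\Pi(d)$ hold. Then
$$(c_a,i)\succ(c_{a+1},i+d)\succ(c_{a+2},i+d+1)\succ\dots\succ(c_{a-1},i+d+n-2).$$
Each category occurs once here, so these relations hold on a single training set. By transitivity, the first term is preferred to the last, and their pair is decoupled. The same argument applies in the other direction around the cycle. This proves $\Pi(d+n-2)$.

Since $n-2$ is invertible modulo $g$, the statement $\Pi(1)$ implies $\Pi(-1)$, which contradicts it. So $\Pi(1)$ always fails. It involves $ng$ samples and $2ng$ relations, and $ng\beta\le1/2$ because $n\le Q$. Lemma 4, applied to singletons, now gives $2ng\,QK\,R_m^0(M)\ge1/2$. The result follows from $n\le Q$ and $g\le2T$. ∎

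## 4 Upper Bounds on the Expected Risk

### 4.1 Notation and basic tools

Fix $P\in\mathcal P(\rho)$, so that $S_k\subset D_k$ almost surely. Let
$$\eta=\frac{T+1-\rho}{2(T+1)},\qquad r_t=\rho+\eta-t(1-\eta)\quad(0\le t\le T).$$
Then $s=\lceil9\rho^2/\eta^2\rceil$, $r_{t+1}=r_t-1+\eta$, and $0<r_T=(1+\rho-T)/2<1$.

An *$s$-average* of a finite set $Z$ is the mean of $s$ of its points, repetitions being allowed. We use Maurey's argument [14]. If $Z$ lies in a ball of squared radius $r$ and $p\in\operatorname{conv}Z$, then some $s$-average of $Z$ is within $\sqrt{r/s}$ of $p$. Indeed, the mean of $s$ independent points of $Z$ with expectation $p$ has variance at most $r/s$.

The next two lemmas are standard; see [2] and [11, 9] respectively.

**Lemma 5** *If a nonempty finite set $Z$ lies in a ball of squared radius $r\le\rho$, then it lies in a ball of squared radius $r+\eta$ centered at one of its $s$-averages.*

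**Proof** Projecting the center onto $\operatorname{conv}Z$ does not increase its distance to any point of $Z$. Replace this projection with an $s$-average. The squared radius becomes at most $r(1+s^{-1/2})^2\le r+3\rho/\sqrt s\le r+\eta$. ∎

**Lemma 6** *Consider $\nu$ fixed rules, each building a classifier from the examples at no more than $m/2$ prescribed positions of the sample. Suppose that, almost surely, an algorithm returns one of these classifiers and makes at most $\alpha m$ training errors. Then its expected risk is at most $4\alpha+16(1+\ln\nu)/m$.*

**Proof** Condition on the examples used by one rule. At least $m/2$ independent examples remain. If the classifier has risk at least $4\alpha+u$, Chernoff's bound shows that it makes at most $\alpha m$ errors on them with probability at most $e^{-um/16}$. Take a union bound, and integrate $\min\{1,\nu e^{-um/16}\}$ over $u>0$. ∎

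### 4.2 Architecture and training of an optimal machine

A *level $t$ ball of category $k$* is a closed ball of squared radius $r_t$ centered at an $s$-average of $S_k$. Given an integer $K\ge2$, each nonempty category selects some of its balls.

- At each level $t<T$, it selects $K^t$ balls greedily. Each one contains as many as possible of its examples not covered by the previous balls of that level. Ties are broken by the indexes of the examples in $S_k$.
- At level $T$, it selects all its balls.

The score $h_k(x)$ is the highest level of a selected ball of category $k$ containing $x$, or $-1$ if there is none. It depends only on $S_k$, so the machine is pairwise and transitive. It can be computed from dot products alone.

By Lemma 5, the selected ball of level 0 contains $S_k$. For $t<T$, any level $t$ ball of category $k$ contains at most $|S_k|/K^t$ examples of $S_k$ left uncovered at that level. Otherwise, each of the $K^t$ greedy steps would have covered more than $|S_k|/K^t$ new examples.

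The margin enters through the following lemma.

**Lemma 7** *Let $\Gamma$ be a level $t$ ball of category $l$, and let $k\ne l$. If $t=T$, then $\Gamma$ does not meet $D_k$. If $t<T$ and $\Gamma$ meets $S_k$, then $S_k\cap\Gamma$ is contained in a level $t+1$ ball of category $k$.*

**Proof** The center $c$ of $\Gamma$ lies in $D_l$, so the first claim follows from $r_T<1$. For the second, let $p$ be the projection of $c$ onto $\operatorname{conv}(S_k\cap\Gamma)\subset D_k$. Every $x\in S_k\cap\Gamma$ satisfies
$$\|x-p\|^2\le\|x-c\|^2-\|p-c\|^2\le r_t-1.$$
Now apply Lemma 5. ∎

### 4.3 Guaranteed risk

**Proof of Theorem 1(b)** We compare $h$ with a sparser function $h'$, used only in the analysis. It has the same balls as $h$ below level $T$. At level $T$, for each $k$ and each selected level $T-1$ ball $\Gamma$ of another category which meets $S_k$, it keeps one ball of category $k$ containing $S_k\cap\Gamma$. Such a ball exists by Lemma 7.

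If $x\in D_y$, the same lemma gives $h'_l(x)=h_l(x)\le T-1$ for $l\ne y$, while $h'_y(x)\le h_y(x)$. Hence the risk of $h$ is at most that of $h'$.

Suppose that $h'$ misclassifies $x\in S_k$. Then $t=h'_l(x)\ge h'_k(x)\ge0$ for some $l\ne k$. The case $t=T-1$ is impossible, since it would force $h'_k(x)=T$. So $t\le T-2$, and $x$ lies in a selected level $t$ ball of category $l$ but in no selected level $t+1$ ball of category $k$. By Lemma 7 and the greedy property, each ball of the first kind contains at most $|S_k|/K^{t+1}$ such examples. The number of training errors is thus at most
$$\sum_k\sum_{t=0}^{T-2}QK^t\,\frac{|S_k|}{K^{t+1}}\ \le\ \frac{TQ}K\,m.$$

The function $h'$ has at most $Q\sum_{t<T}K^t+Q(Q-1)K^{T-1}\le N$ balls, where $N=2Q^2K^{T-1}$. Each ball is specified by its level and $s$ positions in the sample. We apply Lemma 6 with $\nu=((T+1)m^s)^N$, for which $1+\ln\nu\le3sN\ln m$. This gives
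$$R_m(M)\le\frac{4TQ}K+\frac{96\,sQ^2K^{T-1}\ln m}m.$$
The lemma requires $sN\le m/2$, but otherwise this bound exceeds 1.

Let $\kappa=(m/(sQ\ln m))^{1/T}$. If $\kappa<2$, the theorem is trivial. Otherwise, $K=\lfloor\kappa\rfloor$ gives $R_m(M)\le(8T+96)Q/\kappa\le104\,TQ/\kappa$. ∎

### 4.4 The case of a forest

**Proof of Theorem 2(a)** Suppose that $S_k$ and $S_l$ are nonempty, and let $p_k,p_l$ be nearest points of their convex hulls. For $x\in S_k$, we have $\|x-p_l\|^2\ge\|x-p_k\|^2+1$ and $\|x-p_k\|\le2\sqrt\rho$. Therefore
$$\|x-p_l\|-\|x-p_k\|\ge\frac1{5\sqrt\rho},$$
and symmetrically for $x\in S_l$. With $s'=\lfloor100\rho^2\rfloor+1$, Maurey's argument gives $s'$-averages at distance less than $1/(10\sqrt\rho)$ from $p_k$ and $p_l$. Preferring the category of the nearer average is correct on $S_k\cup S_l$. Prefer a nonempty category to an empty one, and break the remaining ties by index.

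This defines a pairwise machine whose output is a tournament. It makes no training error and is determined by a list of at most $Q^2s'$ examples. Lemma 6, with $\nu=(m+1)^{Q^2s'}$, bounds its risk by $CQ^2\rho^2\ln m/m$. The bound is trivial if $Q^2s'>m/2$.

To make the machine transitive, keep the arcs of the tournament which lie on $G$. If some category beats all the others, keep its arcs too. The result is acyclic, because $G$ is a forest and that category has no incoming arc. Output a linear extension. The edges of $G$ remain decoupled, and the risk does not increase. ∎

### 4.5 Discussion

**The M-SVM on the hard problems.** Consider the machine minimizing $\|W\|^2=\sum_k\|w_k\|^2$ subject to $\langle w_{y_i}-w_l,x_i\rangle\ge1$ for $l\ne y_i$. This is the hard margin form, without biases, of the machines of [18, 4]. Vapnik's leave-one-out argument [17] applies on $\mathcal P_0(\rho)$ as follows.

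Take $m+1$ examples. The constraint vectors have norm at most $r=\sqrt{2(\rho+1)}$. Let $\alpha_i$ be the sum of the dual variables of example $i$, so that $\sum_i\alpha_i=\|W\|^2\le4Q$. Let $W^{-i}$ be the solution without this example. Setting its dual variables to zero gives $\|W\|^2-\|W^{-i}\|^2\le r^2\alpha_i^2$. If $W^{-i}$ misclassifies it, then
$$\|W\|^2-\|W^{-i}\|^2\ge\|W-W^{-i}\|^2\ge1/r^2,$$
so $\alpha_i\ge1/r^2$. There are thus at most $4Qr^2$ leave-one-out errors, and $R^0_m\le8Q(\rho+1)/(m+1)$.

**Larger groups of categories.** Fix $2\le j<Q$, and require only that the restriction of $\succ$ to each set of $j$ categories depend on the examples of these categories alone. Any third category is omitted from some such set containing $k$ and $l$, so the pair $\{k,l\}$ is decoupled. The lower bounds therefore apply unchanged. This is the counterpart of an observation of Blau [3].

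**Algorithms returning one category.** Consider an algorithm which returns one of the categories present in its training set. Call it a *reversal* if the answer changes, for the same point and seed, when the examples of a category that was not returned are deleted.

**Corollary 1** *The bounds of Theorem 1 also hold for the class of algorithms without reversals.*

**Proof** Write $k\succ l$ if $S_k$ is nonempty and the algorithm returns $k$ when trained on $S_k$ and $S_l$ alone. This is a pairwise machine, and the category returned on the whole training set is preferred to all the others. If $k\succ l\succ j$, the answer on these three categories can be neither $l$ nor $j$. It is thus $k$, and $k\succ j$. So Theorem 1(a) applies. Conversely, maximizing the scores of Section 4.2 over the nonempty categories, with ties broken by index, produces no reversal. ∎

Efficient algorithms cannot even make reversals rare in the worst case.

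**Corollary 2** *Let $Q=3$, $L\ge1$ and $\rho\ge36\cdot4^L$. Consider any algorithm whose worst-case risk on $\mathcal P(\rho)$ is $o(m^{-1/L})$. There are random training sets of size $m$ and random points such that, with probability tending to 1, the three samples satisfy the radius and separation conditions of Definition 1 and a reversal occurs.*

**Proof** Define the pairwise machine $M$ as in the preceding proof. On a problem of $\mathcal P_0(\rho)$, each pair receives at least $m/2$ examples, except with exponentially small probability. These examples come from a two-category problem of $\mathcal P(\rho)$. Hence $R^0_m(M)=o(m^{-1/L})$.

Choose $K$ so that $m/K^L\to0$ and $KR^0_m(M)\to0$. Run the cyclic experiment with $g=3$, giving phase $k$ to category $k$. By Lemma 4, with probability tending to 1, the three samples are regular and each category is preferred to the next. The geometric conditions then follow from Lemmas 2 and 3. If the algorithm returns $k$ on the three samples, it returns $k-1$ once category $k+1$ is deleted, indexes being taken modulo 3. ∎

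## 5 Alternative Approaches

The closest earlier model is that of Goldberg [7, 8], in which each of two categories is fitted by its own learner. Long, Servedio and Simon [12] constructed a problem which can be solved discriminatively but not by generative algorithms of this kind. The machine of Section 4.2 also fits each category separately, and can be seen as a multi-scale version of the enclosing ball of Tax and Duin [16]. Our lower bounds concern machines which may use any discriminative method on each pair, so a two-category separation does not imply them. Theorem 1 shows that this freedom does not improve the exponent once transitivity is imposed.

Daniely, Sabato and Shalev-Shwartz [5] compare M-SVMs with decomposition schemes through the approximation and estimation errors of their hypothesis classes. They find complexities of order $dQ$ for M-SVMs and $dQ^2$ for one-against-one in dimension $d$, up to logarithms. Here the hypothesis class is unrestricted, and the constraint bears on which examples each comparison may use.

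Impossibility theorems from social choice have been applied to the aggregation of several classifiers or classifications [13, 6]. Our setting has no voters, and accuracy takes the place of unanimity. The propagation of a preference through a third category in Section 3.3 is borrowed from Arrow's proof [1].

## 6 Conclusions and Future Work

On separated problems, pairwise training and transitivity are each compatible with the rate $\ln m/m$. Together, they force the rate $Q(Q/m)^{1/\lfloor\rho\rfloor}$, even on problems which an M-SVM learns at the rate $Q\rho/m$. For $\rho\ge2$, the influence of third categories on pairwise comparisons is thus a property of every ranking machine with a fast rate, whatever its objective function.

Two questions remain open. First, for acyclic pairwise machines with $Q$ much smaller than $\sqrt\rho$, we have not determined the optimal exponent. For large $\rho$, it lies between a constant times $Q^2\ln(\rho/Q^2)$ and $\lfloor\rho\rfloor$. Second, our upper bounds assume that there is no noise, and the rates for overlapping categories are still to be found.
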